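\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\bw{\mathbf w}
\def\bv{\mathbf v}
\def\bW{\mathbf W}
\def\bV{\mathbf V}
\def\bB{\mathbf B}

\begin{document}

\title{On the Convergence of Large Batch Training:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Dai and Zhu that the diffusion model of stochastic gradient descent (SGD) converges exponentially fast to its Gibbs density. The stated bound is false when the ratio of learning rate to batch size converges slowly. We give a short proof of a corrected theorem, using one assumption fewer on the loss. It shows that the density converges for every convergent schedule, and it gives the stated bound under a decay condition on the schedule. For monotone schedules, this condition is necessary for the bound to hold with a finite right side. We also correct the exponent in the companion theorem for momentum SGD.
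\end{abstract}

\section{Introduction}

To minimize a risk $L(\bw)=\E[L_n(\bw)]$ over $\bw\in\R^d$, mini-batch SGD iterates
\[
\bw_{k+1}=\bw_k-\frac{\gamma_k}{M_k}\sum_{n\in B_k}\nabla L_n(\bw_k),
\]
with learning rate $\gamma_k$ and a random batch $B_k$ of size $M_k$. The experiments of Keskar et al.\ \cite{keskar} link large batches to sharp minima. Dai and Zhu \cite{dz} examine this link through a stochastic differential equation (SDE). Their main result \cite[Theorem 1]{dz} makes two assertions: the density of the SDE converges to a Gibbs density, and its $\chi^2$ divergence from that density obeys an explicit exponential bound.

The second assertion is false in the stated generality, even for a quadratic risk, so the theorem cannot be proved as printed. We prove the first assertion in full, in the $L^1$ norm. We prove the second under a condition on the schedule, and we show that this condition cannot be weakened for monotone schedules. Both assertions follow from one differential inequality. Its single error term is controlled by one integration by parts.

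Section \ref{sec:model} recalls the model, and Section \ref{sec:main} states the corrected theorem. Section \ref{sec:mom} treats momentum SGD. Counterexamples appear in Section \ref{sec:ex}, earlier work in Section \ref{sec:rel}, and closing comments in Section \ref{sec:con}. The Appendix contains the proofs; that of the main theorem is in Appendix \ref{app:main}.

\section{SDE Modeling for Large Batch Training}\label{sec:model}

Let $L\in C^2(\R^d)$, and let the gradient noise have constant covariance $\beta\mathbf I$, as in \cite[Section 3]{dz}. The model is
\begin{equation}\label{eq:sde}
d\bW(t)=-\nabla L(\bW(t))\,dt+\sqrt{2\theta(t)}\,d\bB(t),\qquad \bW(0)=\bw_0,\qquad
\theta(t)\equiv\frac{\gamma(t)\beta}{2M(t)}.
\end{equation}
We call $\theta$ the \emph{schedule}. It is measurable, lies between two positive constants, and has a limit $\theta_\infty$. Write
\[
\delta(t)\equiv\theta(t)-\theta_\infty,\qquad U\equiv L/\theta_\infty .
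\]
The Fokker-Planck equation for the density $p(t)=p(\cdot,t)$ of $\bW(t)$ is
\begin{equation}\label{eq:fp}
\partial_tp=\nabla\cdot\big(\theta(t)\nabla p+p\nabla L\big).
\end{equation}
We use it only on balls, so that no integration by parts needs decay at infinity. The following form is standard; Appendix \ref{app:fp} recalls its derivation.

\begin{lemma}\label{lem:fp}
Let $B$ be an open ball, and start \eqref{eq:sde} at time $T$ from a density $q$ that is square integrable on $B$. On the event that $\bW$ stays in $B$ during $[T,t]$, the variable $\bW(t)$ has a sub-probability density $p_B(t)$. It is the weak solution of \eqref{eq:fp} in $B$ with initial value $q$ and zero boundary values. In particular, $p_B\in L^2(H_0^1(B))$ and $\partial_tp_B\in L^2(H^{-1}(B))$ on bounded time intervals.
\end{lemma}

\section{Convergence Properties for Large Batch Training}\label{sec:main}

\subsection{Main Assumptions}

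We keep the first two assumptions of \cite{dz}. Limits are taken as $|\bw|\to\infty$.
\begin{itemize}
\item[](A.1) $L\to+\infty$ and $\int e^{-L}<\infty$.
\item[](A.2) $\frac12|\nabla L|^2-\Delta L\to+\infty$ and $\Delta L/|\nabla L|^2\to0$.
\end{itemize}
Their Assumption (A.3), that $e^{-L}(|\nabla L|^2-\Delta L)$ is bounded, is not needed. By (A.2), $|\nabla L|\to\infty$ and
\begin{equation}\label{eq:eps}
\epsilon|\nabla L|^2-|\Delta L|\to+\infty\qquad\text{for every }\epsilon>0.
\end{equation}
We can therefore fix $a>0$ such that $2\Delta U\le|\nabla U|^2+a^2$ on $\R^d$. Let $p_\infty\equiv\kappa e^{-U}$ be the Gibbs density, and let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ be the inner product and norm of $L^2(p_\infty)$. The next lemma says that the objects in the theorem exist.

\begin{lemma}\label{lem:gibbs}
Under (A.1)--(A.2), $\bW(t)$ does not explode and has a density for $t>0$. The function $e^{-U}$ is integrable, and there is $C_P>0$ such that
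\begin{equation}\label{eq:pi}
C_P\big(\|f\|_*^2-\langle f,1\rangle_*^2\big)\le\|\nabla f\|_*^2\qquad\text{for all }f\in H^1(p_\infty).
\end{equation}
\end{lemma}

These facts are classical, and Appendix \ref{app:gibbs} includes a proof. Below, $C_P$ is any constant for which \eqref{eq:pi} holds. Dai and Zhu introduce $C_P$ for the weight $e^{-L}$, but their proof applies it to $p_\infty$. We follow their proof. A constant valid for both weights is allowed, whereas the best constant for $e^{-L}$ can give a false bound (Section \ref{sec:ex1}).

\subsection{Convergence in the Asymptotic Regime}

Define
\[
\chi(t)\equiv\left\|\frac{p(t)-p_\infty}{\sqrt{p_\infty}}\right\|_{L^2(\R^d)}^2=\int\frac{p(t)^2}{p_\infty}-1\in[0,\infty],
\qquad r\equiv C_P\theta_\infty=\frac{C_P\gamma(\infty)\beta}{2M(\infty)} .
\]
Theorem 1 of \cite{dz} asserts that $p(t)$ converges to $p_\infty$ and that, for some $T>0$,
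\begin{equation}\label{eq:dz}
\chi(t)\le\big(r(t-T)+\chi(T)\big)e^{-r(t-T)}\qquad\text{for all }t>T.
\end{equation}
The argument there arrives at $\chi'+r\chi\le r$ and then invokes Gronwall's inequality. This step fails, since $\chi\equiv1$ satisfies the differential inequality. We prove the following instead.

\begin{theorem}\label{thm:main}
Assume (A.1)--(A.2). Let $k\equiv5+a/\sqrt{C_P}$, and choose $T_0>0$ such that $|\delta(t)|\le\theta_\infty/(8k)$ for $t\ge T_0$.
\begin{itemize}
\item[(i)] For all $t>T\ge T_0$,
\begin{equation}\label{eq:main}
\chi(t)\le e^{-\frac32r(t-T)}\chi(T)+\frac{4a^2}{\theta_\infty}\int_T^te^{-\frac32r(t-s)}\delta(s)^2\,ds .
\end{equation}
\item[(ii)] The density $p(t)$ converges to $p_\infty$ in $L^1(\R^d)$.
\item[(iii)] The bound \eqref{eq:dz} holds for every sufficiently large $T$, provided that
\begin{equation}\label{eq:cond}
\delta(t)^2=O(te^{-rt})\qquad\text{as }t\to\infty .
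\end{equation}
\end{itemize}
\end{theorem}

Appendix \ref{app:main} gives the proof. Three remarks are in order.

First, the proof is an energy estimate, as in \cite{dz}, but it has fewer parts. Dai and Zhu pass through a time-dependent Gibbs density and split the error into two terms, which they bound separately with the help of (A.3). We differentiate $\|f\|_*^2$ for $f=p/p_\infty$ directly and keep the error as the single term $2\delta\langle f\nabla U,\nabla f\rangle_*$. This term contains $\nabla f$, so the dissipation absorbs it and leaves only a multiple of $\delta^2$.

Second, \eqref{eq:cond} covers every schedule that is eventually constant. For monotone schedules it is also necessary, whatever the risk function.

\begin{proposition}\label{prop:nec}
Under (A.1)--(A.2), there is a constant $K$ such that for all $t>0$,
\[
\Big|\int_t^{t+1}\delta(s)\,ds\Big|\le K\sup_{t\le s\le t+1}\|p(s)-p_\infty\|_{L^1}.
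\]
Consequently, if $\theta$ is eventually monotone and \eqref{eq:dz} holds with $\chi(T)<\infty$, then \eqref{eq:cond} holds.
\end{proposition}

Third, \eqref{eq:dz} and \eqref{eq:main} carry information only when $\chi(T)$ is finite, a point that \cite{dz} does not discuss. The following criterion is not used in the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:fin}
Assume (A.1)--(A.2). If $\sup_t\theta(t)<2\theta_\infty$, or if $L\le K(1+|\nabla L|^2)$ for some $K>0$, then $\chi(t)<\infty$ for all large $t$. Hence $\chi(t)\to0$ by \eqref{eq:main}.
\end{proposition}

The second alternative holds for every strongly convex risk. This includes both examples of \cite{dz}, the squared loss and the regularized logistic loss. The two propositions are proved in Appendices \ref{app:nec} and \ref{app:fin}.

\section{SDE Modeling for Momentum SGD}\label{sec:mom}

Now let $\gamma$ and $M$ be constant, and let $\xi\in(0,1)$ be the momentum parameter. Put $\alpha\equiv(1-\xi)/\sqrt\gamma$ and $\vartheta\equiv\gamma\beta/[2M(1-\xi)]$. The model is
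\[
d\bW=\bV\,dt,\qquad d\bV=-\nabla L(\bW)\,dt-\alpha\bV\,dt+\sqrt{2\alpha\vartheta}\,d\bB .
\]
Let $\psi(t)$ be its density, let $\psi_\infty\propto e^{-(L(\bw)+|\bv|^2/2)/\vartheta}$, and let $h\equiv\psi/\psi_\infty-1$. By Lemma \ref{lem:gibbs} and tensorization, $\psi_\infty$ satisfies a Poincar\'e inequality with some constant $\Lambda>0$, normalized as in \eqref{eq:pi}. Assumption (A.4) of \cite{dz} bounds $\nabla^2L-C_L^2\mathbf I$ entrywise in absolute value by a matrix of norm at most $b$. We need only its consequence
\begin{itemize}
\item[](A.4$'$) $\|\nabla^2L(\bw)-C_L^2\mathbf I\|_{\rm op}\le b$ for all $\bw$, where $C_L\ge0$.
\end{itemize}
Put $\omega\equiv|C_L^2-\alpha^2/4|^{1/2}$. In \cite[Theorem 3]{dz}, the quadratic form of the matrix $P$ and the rate $\mu$ are
\[
Q(x,y)=\Big|x+\frac\alpha2y\Big|^2+\omega^2|y|^2,\qquad
\mu=\begin{cases}\alpha,&\alpha<2C_L,\\ \alpha-2\omega,&\alpha>2C_L.\end{cases}
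\]
Let $\lambda_{\min}$ be the least eigenvalue of $P$, and let $H(0)\equiv\int Q(\nabla h(0))\psi_\infty$. We exclude $\alpha=2C_L$, where $\lambda_{\min}=0$ and the bound of \cite{dz} is undefined.

\begin{theorem}\label{thm:mom}
Assume (A.1), (A.2), (A.4$'$) and $h(0)\in H^1(\psi_\infty)$. Then for all $t\ge0$,
\[
\left\|\frac{\psi(t)-\psi_\infty}{\sqrt{\psi_\infty}}\right\|^2_{L^2(\R^{2d})}\le\frac{H(0)}{\Lambda\lambda_{\min}}\,e^{-(\mu-b/\omega)t}.
\]
\end{theorem}

Dai and Zhu state this prefactor, with $\min\{C_P,d\}/\vartheta$ in the role of $\Lambda$, and the rate $2\mu-2\hat\mu$, where $2\hat\mu=(1+\sqrt2)b/\lambda_{\min}$. The two eigenvalues of $P$ have product $\omega^2$, so $\lambda_{\min}\le\omega$ and our rate is at least $\mu-2\hat\mu$. Section \ref{sec:ex2} shows that $\mu$ cannot be replaced by $2\mu$. As in \cite{dz}, the bound gives decay only for small $b$. The proof, in Appendix \ref{app:mom}, reduces to a linear ordinary differential equation.

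\section{Counterexamples}\label{sec:ex}

The risks in this section are quadratic and satisfy all four assumptions of \cite{dz}.

\subsection{Mini-Batch SGD}\label{sec:ex1}

Take $d=1$, $L(w)=w^2/2$, $w_0=0$ and $\theta(t)=1+1/(2+t)$. Then $W(t)$ is a centered Gaussian with variance
\[
v(t)=2\int_0^te^{-2(t-s)}\theta(s)\,ds\in(0,3/2),\qquad v(t)-1\sim1/t .
\]
Thus $\chi(t)=[v(2-v)]^{-1/2}-1$ is finite for every $t>0$, and $\chi(t)\sim1/(2t^2)$. So \eqref{eq:dz} fails for every $T>0$ and every $C_P>0$.

Next, keep $L$ and take $w_0\ne0$ and a constant $\theta>2$. Again $\chi(t)$ is finite, and the Cauchy-Schwarz inequality gives $\chi(t)\ge(\E W(t))^2/\theta=w_0^2e^{-2t}/\theta$. The best Poincar\'e constant for $e^{-L}$ is $1$, which would give the impossible rate $r=\theta>2$.

\subsection{Momentum SGD}\label{sec:ex2}

Take $L(w)=C_L^2w^2/2$ with $\alpha<2C_L$, so that $\mu=\alpha$ and $b>0$ is arbitrary. Start from a nonzero translate of $\psi_\infty$, for which $H(0)<\infty$. Then $\psi(t)$ is the translate by $(m(t),m'(t))$, where $m''+\alpha m'+C_L^2m=0$. The vector $e^{\alpha t/2}(m,m')$ is periodic and never zero. Hence
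\[
\int h(t)^2\psi_\infty=\exp\big((C_L^2m^2+m'^2)/\vartheta\big)-1\ge c\,e^{-\mu t}
\]
for some $c>0$. This rules out the rate $2\mu-2\hat\mu$ when $b$ is small.

\section{Related Work}\label{sec:rel}

The closest work is Dai and Zhu \cite{dz}, whose Theorem 1 already appears in \cite{dz18}. The setting and the plan of combining an $L^2$ estimate with the Poincar\'e inequality are theirs. We know of no other proof or earlier correction of that theorem. For a constant schedule the decay is classical; see Bakry et al.\ \cite[Theorem 4.2.5]{bgl}.

Our tools are known. Vempala and Wibisono \cite{vw} absorb a drift error into the dissipation to analyze Langevin Monte Carlo, and Erdogdu et al.\ \cite{ehz} do so in $\chi^2$ divergence. Our inequality \eqref{eq:hardy} is a variant of Villani \cite[Lemma A.24]{villani}, and Chewi et al.\ \cite[Lemma 16]{chewi} use a similar one to control a drift error. For time-dependent drifts, Chehab et al.\ \cite{chehab} and Habring and Zach \cite{hz} obtain Kullback-Leibler bounds that also contain a schedule term. They assume Lipschitz and dissipative gradients, which (A.1)--(A.2) do not provide.

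For momentum SGD, the form $Q$ and the perturbation of a quadratic potential appear in Arnold and Erb \cite{ae} and Achleitner et al.\ \cite{aas}. The pathwise route to gradient bounds is that of Monmarch\'e \cite{mon}, among others. We include Theorem \ref{thm:mom} to correct the exponent and claim no novelty for it.

\section{Conclusion}\label{sec:con}

One differential inequality shows that the SDE model of SGD converges to its Gibbs density. The speed is limited by the schedule as well as by the Poincar\'e constant. For monotone schedules with $\chi$ eventually finite, the bound of Dai and Zhu holds with a finite right side exactly when \eqref{eq:cond} does. For oscillating schedules we have shown that \eqref{eq:cond} is sufficient, and only that an averaged form of it is necessary.

\appendix

\section{Proof for Section \ref{sec:model}}\label{app:fp}

We prove Lemma \ref{lem:fp}. On $B$, equation \eqref{eq:fp} is uniformly parabolic with bounded measurable coefficients. It therefore has a unique weak solution $\tilde p$ in the stated class \cite[Section 7.1.2]{evans}.

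Fix $t>T$ and $g\in C_c^\infty(B)$. The time change $ds=\theta\,dt$ turns the generator into $\Delta$ plus a drift that is bounded on $B$. So the backward equation, with value $g$ at time $t$ and zero boundary values, has a solution $u$ in the Sobolev class $W^{2,1}_m$, $m>d+2$ \cite[Theorem IV.9.1]{lsu}. It\^o's formula holds in this class \cite[Theorem 2.10.1]{krylov} and gives
\[
\E\big[g(\bW(t));\ \bW\text{ stays in }B\text{ during }[T,t]\big]=\int_Bu(T)\,q .
\]
Testing \eqref{eq:fp} against $u$ shows that $\int_Bu\tilde p$ is constant in time. The right side thus equals $\int_Bg\,\tilde p(t)$, so $p_B=\tilde p$. \qed

\section{Proofs for Section \ref{sec:main}}

Since $\nabla p_\infty=-p_\infty\nabla U$ and $\Delta p_\infty=(|\nabla U|^2-\Delta U)p_\infty$, integration by parts gives, for compactly supported $f\in H^1$,
\begin{equation}\label{eq:ibp}
\int f^2\big(|\nabla U|^2-\Delta U\big)p_\infty=2\langle f\nabla U,\nabla f\rangle_* .
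\end{equation}

\subsection{Proof of Lemma \ref{lem:gibbs}}\label{app:gibbs}

By \eqref{eq:eps}, $\theta(t)\Delta L-|\nabla L|^2\le c$ for a constant $c$. Hence $\E L(\bW(t\wedge\tau))\le L(\bw_0)+ct$ for the exit time $\tau$ from any ball. As $L\to\infty$, there is no explosion. Girsanov's theorem up to these exit times shows that $\bW(t)$ has a density.

By \eqref{eq:eps} again, $\frac12|\nabla U|^2-\Delta U\ge1-c\mathbf 1_B$ for some ball $B$ and some $c$. Let $\phi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Then
\[
\int\phi(U-n)(1-c\mathbf 1_B)e^{-U}\le\int\phi(U-n)\,\Delta e^{-U}=\int\phi'(U-n)|\nabla U|^2e^{-U}\le0 .
\]
Letting $n\to\infty$ gives $\int e^{-U}<\infty$.

For \eqref{eq:pi} we follow \cite[Theorem A.1]{villani}. The right side of \eqref{eq:ibp} is at most $\frac12\|f\nabla U\|_*^2+2\|\nabla f\|_*^2$, so
\[
\|f\|_*^2\le2\|\nabla f\|_*^2+c\int_Bf^2p_\infty .
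\]
A cutoff extends this to $H^1(p_\infty)$. Apply it to $f$ minus its average over $B$. The left side is then at least the variance of $f$, and the Poincar\'e inequality on the ball $B$ bounds the last term by a multiple of $\|\nabla f\|_*^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By the choice of $a$, identity \eqref{eq:ibp} gives
$\|f\nabla U\|_*^2\le4\|f\nabla U\|_*\|\nabla f\|_*+a^2\|f\|_*^2$. Therefore, for compactly supported $f\in H^1$,
\begin{equation}\label{eq:hardy}
\|f\nabla U\|_*\le4\|\nabla f\|_*+a\|f\|_* .
\end{equation}

\paragraph{Part (i).} We may assume $\chi(T)<\infty$. Fix a ball $B$, take $p_B$ from Lemma \ref{lem:fp} with $q=p(T)$, and set
\[
f=p_B/p_\infty,\qquad y=\|f\|_*^2-1,\qquad D=\|\nabla f\|_* .
\]
Since $p_B$ has mass at most one, \eqref{eq:pi} gives $C_Py\le D^2$, and so $\|f\|_*\le1+D/\sqrt{C_P}$.

The flux in \eqref{eq:fp} is $\theta\nabla p_B+p_B\nabla L=(\theta\nabla f-\delta f\nabla U)p_\infty$. The regularity in Lemma \ref{lem:fp} makes $y$ absolutely continuous and lets us test \eqref{eq:fp} against $f$ \cite[Section 5.9.2]{evans}. For almost every $t>T$,
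\begin{align*}
y'&=-2(\theta_\infty+\delta)D^2+2\delta\langle f\nabla U,\nabla f\rangle_*\\
&\le-2\theta_\infty D^2+2k|\delta|D^2+2a|\delta|D\\
&\le-\tfrac32\theta_\infty D^2+\frac{4a^2}{\theta_\infty}\delta^2
\ \le\ -\tfrac32ry+\frac{4a^2}{\theta_\infty}\delta^2 .
\end{align*}
The second line uses \eqref{eq:hardy} and the bound on $\|f\|_*$. The third uses $2k|\delta|\le\theta_\infty/4$ and $2a|\delta|D\le\theta_\infty D^2/4+4a^2\delta^2/\theta_\infty$.

Multiply by $e^{3rt/2}$, integrate from $T$ to $t$, and use $y(T)\le\chi(T)$. This bounds $y(t)$ by the right side of \eqref{eq:main}. As $B\uparrow\R^d$, we have $p_B\uparrow p$ because there is no explosion. Thus $y(t)\uparrow\chi(t)$, and \eqref{eq:main} follows.

\paragraph{Part (ii).} Given $\epsilon>0$, choose a bounded, compactly supported probability density $q$ with $\|q-p(T_0)\|_{L^1}\le\epsilon$. Let $q(t)$ be the density of the process started from $q$ at time $T_0$. The proof of (i) applies to it, and its initial $\chi^2$ divergence is finite. Since $\delta\to0$, this divergence tends to zero. By the Cauchy-Schwarz inequality, so does $\|q(t)-p_\infty\|_{L^1}$. Markov transitions contract $L^1$, so $\limsup_t\|p(t)-p_\infty\|_{L^1}\le\epsilon$.

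\paragraph{Part (iii).} By \eqref{eq:cond}, $\delta(T+s)^2\le A(T+s)e^{-rT}e^{-rs}$ for some $A$, all large $T$ and all $s\ge0$. Hence, once $T$ is large enough,
\[
\frac{4a^2}{\theta_\infty}\delta(T+s)^2\le r\Big(1+\frac{rs}2\Big)e^{-rs}\qquad\text{for all }s\ge0 .
\]
With $u=t-T$, the last term of \eqref{eq:main} is then at most
\[
e^{-3ru/2}\int_0^ur\Big(1+\frac{rs}2\Big)e^{rs/2}\,ds=ru\,e^{-ru}.
\]
The first term is at most $e^{-ru}\chi(T)$. Their sum is the right side of \eqref{eq:dz}. \qed

\subsection{Proof of Proposition \ref{prop:nec}}\label{app:nec}

A probability density on $\R^d$ is not harmonic, so some $\varphi\in C_c^\infty$ has $\int p_\infty\Delta\varphi=1$. The functions $g_s=\theta(s)\Delta\varphi-\nabla L\cdot\nabla\varphi$ are uniformly bounded, and integration by parts gives $\int g_sp_\infty=\delta(s)$. By It\^o's formula,
\[
\int_t^{t+1}\delta(s)\,ds=\int\varphi\,\big(p(t+1)-p(t)\big)-\int_t^{t+1}\!\!\int g_s\big(p(s)-p_\infty\big)\,d\bw\,ds,
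\]
which proves the inequality. If $\theta$ is eventually monotone, then $|\delta(t+1)|\le|\int_t^{t+1}\delta|$ for large $t$. Since $\|p(s)-p_\infty\|_{L^1}^2\le\chi(s)$, the bound \eqref{eq:dz} with $\chi(T)<\infty$ implies \eqref{eq:cond}. \qed

\subsection{Proof of Proposition \ref{prop:fin}}\label{app:fin}

We use Nash's smoothing argument \cite{nash}. Choose a positive, nondecreasing Lipschitz function $\eta(t)$, equal to $1/\theta_\infty$ for large $t$, such that $\sup\eta\theta<2$ and
\begin{equation}\label{eq:V}
\eta'L+2|\Delta L|-\eta(1-\eta\theta/2)|\nabla L|^2\le c
\end{equation}
for some $c\ge0$. In the first case, $\eta\equiv1/\theta_\infty$ works by \eqref{eq:eps}. In the second case, keep $\eta=1/\sup\theta$ until a time after which $\theta\le\frac32\theta_\infty$. Then raise $\eta$ linearly to $1/\theta_\infty$, with a slope small enough for the last term in \eqref{eq:V} to absorb $\eta'L$.

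Start the process at time $0$ from a bounded density supported within distance one of $\bw_0$. Set $g=p_Be^{\eta L/2}$ and $N=\int g^2$. By \eqref{eq:V},
\[
(\partial_t+\theta\Delta-\nabla L\cdot\nabla)e^{\eta L/2}\le\tfrac c2e^{\eta L/2}.
\]
So It\^o's formula gives $\int g\le c_1e^{ct/2}$, with $c_1$ independent of $B$ and of the initial density. Testing \eqref{eq:fp} against $p_Be^{\eta L}$ gives
\[
N'=-2\theta\int|\nabla g|^2+\int\Big(\eta'L+\Delta L-\eta\big(1-\tfrac{\eta\theta}2\big)|\nabla L|^2\Big)g^2
\le-2\theta\int|\nabla g|^2+cN .
\]
Fix $t$ with $\eta(t)=1/\theta_\infty$. Nash's inequality $\|g\|_2^{2+4/d}\le C_d\|\nabla g\|_2^2\|g\|_1^{4/d}$ yields $N'\le cN-\epsilon N^{1+2/d}$ on $[0,t]$. Here $\epsilon>0$ is also independent of $B$ and of the initial density. Hence
\[
N(t)\le e^{ct}\big(d/(2\epsilon t)\big)^{d/2}.
\]
Let $B\uparrow\R^d$. We obtain $|\E\varphi(\bW(t))|\le K_t\|\varphi\|_*$ for all $\varphi\in C_c$, with $K_t$ independent of the initial density. Solutions of \eqref{eq:sde} depend continuously on the starting point, so this bound persists as the initial density shrinks to $\bw_0$. Thus $\chi(t)+1\le K_t^2$. \qed

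\section{Proof for Section \ref{sec:mom}}\label{app:mom}

We prove Theorem \ref{thm:mom}. The process $Z=(X,Y)=(\bW,-\bV)$ solves
\[
dX=-Y\,dt,\qquad dY=(\nabla L(X)-\alpha Y)\,dt-\sqrt{2\alpha\vartheta}\,d\bB .
\]
Its semigroup $S_tg(z)=\E g(Z^z(t))$ preserves $\psi_\infty$ and is the adjoint in $L^2(\psi_\infty)$ of the semigroup of $(\bW,\bV)$. This is the standard reversibility up to a change of sign of the velocity \cite[Section 2.2]{lrs}. Hence $h(t)=S_th(0)$.

Let $g\in C_c^\infty$. The noise is additive, so the Jacobian of $z\mapsto Z^z(t)$ solves the linearized equation. Taking transposes shows that $\nabla_z[g(Z^z(t))]$ is the value at $s=t$ of the solution of
\[
x'=\nabla^2L(X(t-s))\,y,\qquad y'=-x-\alpha y,\qquad (x,y)(0)=\nabla g(Z^z(t)).
\]
Put $u=x+\alpha y/2$, so that $Q=|u|^2+\omega^2|y|^2$. Then $u'=(\nabla^2L-\alpha^2/4)y-\alpha u/2$ and $y'=-u-\alpha y/2$, and therefore
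\[
Q'=-\alpha Q+2u\cdot\big(\nabla^2L-\alpha^2/4-\omega^2\big)y .
\]
By (A.4$'$), the last matrix has norm at most $b$ if $\alpha<2C_L$, and at most $b+2\omega^2$ if $\alpha>2C_L$. Since $2|u||y|\le Q/\omega$, both cases give $Q'\le-(\mu-b/\omega)Q$. By Jensen's inequality,
\[
Q(\nabla S_tg)\le e^{-(\mu-b/\omega)t}\,S_t\big[Q(\nabla g)\big].
\]
Integrate against $\psi_\infty$ and apply its Poincar\'e inequality:
\[
\Lambda\lambda_{\min}\operatorname{Var}_{\psi_\infty}(S_tg)\le e^{-(\mu-b/\omega)t}\int Q(\nabla g)\,\psi_\infty .
\]
Both sides are continuous on $H^1(\psi_\infty)$, in which $C_c^\infty$ is dense. Taking $g=h(0)$, which has mean zero, finishes the proof. \qed

\end{document}
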